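\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Eigenstate Thermalisation for Random Translation Invariant Spin Chains with Interaction Range Proportional to the Length}
\author{Claude}
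\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the Eigenstate Thermalisation Hypothesis (ETH) for a ring of $L$ spins with a translation invariant Gaussian random interaction of range $\ell\ge\kappa L$, where $\kappa>0$ is fixed but arbitrarily small. The result covers diagonal and off-diagonal matrix elements of local observables and of Pauli strings. It holds for every eigenvector in an explicit bulk interval, which is the whole spectrum if $\ell>L/2$, and the error is a small negative power of $L$. Sugimoto, Henheik, Riabov and Erd\H{o}s proved the ETH for this ensemble in the mean-field case $\ell=L$, with an exponentially small error. Our theorem reaches the regime in which most pairs of interaction terms commute.
\end{abstract}

\noindent\textbf{Keywords:} Eigenstate thermalisation, Quantum spin chains, Translation invariance, Strong convergence.\\
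\textbf{AMS Subject Classification:} 60B20, 82B44, 46L54.

\section{Introduction}

An isolated quantum system evolves unitarily, and yet its local observables are seen to settle at the values predicted by statistical mechanics. The standard explanation is the \emph{Eigenstate Thermalisation Hypothesis (ETH)} of Deutsch and Srednicki \cite{Deu,Sre}: in the energy eigenbasis, a physical observable has small off-diagonal entries, and each diagonal entry is close to the microcanonical average. For translation invariant short range Hamiltonians, statements of this kind are known for \emph{most} eigenvectors \cite{BKL,KLW,Mori}. That weak form does not distinguish chaotic from integrable systems. The hypothesis proper concerns \emph{every} eigenvector in an energy interval.

Proofs of the strong form come mainly from random matrix theory. They cover Wigner matrices \cite{CES}, their deformations \cite{CEH} and general correlated mean-field matrices \cite{EHR}. To test the effect of locality, Sugimoto, Hamazaki and Ueda \cite{SHU} introduced the sum of all translates of a random interaction among $\ell$ consecutive spins on a ring of length $L$. For $\ell=L$, Sugimoto, Henheik, Riabov and Erd\H{o}s \cite{SHRE} proved the ETH for observables on $q$ consecutive sites, with an error essentially equal to $2^{-\min\{L/2,L-q\}}$. They also gave numerical evidence for $\ell=2$ at the centre of the spectrum. Their proof uses that each momentum block is a GUE matrix, a property which is lost when the range is shortened.

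Random matrices acting on overlapping tensor factors have been studied in free probability. A fixed number of independent GUE matrices of this kind converge, in moments \cite{CC} and in norm \cite{CY,CGH}, to semicircular variables which commute if their supports are disjoint and are free otherwise \cite{BS,SW}. These results require large overlaps, and they do not describe the eigenvectors of the sum. We know of no earlier proof of the strong form of the ETH for the ensemble of \cite{SHU,SHRE} with $\ell<L$.

Here we prove it for all $\ell\ge\kappa L$, with any fixed $\kappa>0$. The observable may act on up to $L^{1/8}$ consecutive sites, or be an arbitrary Pauli string, and the error is $L^{-\theta}$ for a small $\theta>0$. For $\ell>L/2$ all eigenvectors are covered. For $\ell\le L/2$ we exclude a neighbourhood of each spectral edge, which takes up a fraction $O(\ell/L)$ of the spectral range. The case of bounded $\ell$ remains open.

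We compare the Hamiltonian in operator norm with a hopping operator on heaps of intervals \cite{Vie}. The main point is to show that a state of this operator with well defined bulk energy cannot leave any site uncovered. Several ingredients have known origins.
\begin{itemize}
\item The Dyson equation we use is of the type satisfied by operator-valued semicircular variables \cite{Shl}. Our a priori bounds combine Voiculescu's dual system \cite{Voi} with the Kato--Putnam positive commutator argument \cite{Kato}.
\item Controlling the fluctuations of the imaginary part of a resolvent through the concavity of the logarithm is an idea of Aizenman, Sims and Warzel \cite{ASW} for trees. We need a noncommutative version.
\item Norm convergence was deduced from a uniform Haagerup inequality \cite{Haa} in \cite{Bra,Miy}. Bosonic representations of Gaussian couplings were used for norm bounds in \cite{BKM,BKNPW}.
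\item Strong convergence was linked to quantum mixing on graphs in \cite{BLS}. A hopping picture for mutually overlapping random terms appears in \cite{PKPIR}.
\end{itemize}

\section{Setup}\label{sec:setup}

Let $\T_L\coloneqq\mathbb{Z}/L\mathbb{Z}$ and $\mathcal{H}\coloneqq(\mathbb{C}^2)^{\otimes L}$. We write $T$ for the translation by one site and $\langle A\rangle\coloneqq2^{-L}\tr A$. A \emph{Pauli string} is a tensor product of the matrices $\sigma^{(0)}=1,\sigma^{(1)},\sigma^{(2)},\sigma^{(3)}$. A self-adjoint operator is \emph{$q$-local} if it acts only on the sites $1,\dots,q$. For $j\in\T_L$ and $p\in\{0,1,2,3\}^\ell$ put
\[
I_j\coloneqq\{j+1,\dots,j+\ell\},\qquad \sigma_j^p\coloneqq\sigma_{j+1}^{(p_1)}\cdots\sigma_{j+\ell}^{(p_\ell)} .
\]
We abbreviate $x\in I_j$ by $j\ni x$.

\begin{Def}[Hamiltonian]
With independent standard real Gaussian variables $g_p$, let
\begin{equation}\label{eq:H}
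H\coloneqq\frac1{\sqrt\ell}\sum_{j\in\T_L}h_j,\qquad h_j\coloneqq2^{-\ell}\sum_p g_p\,\sigma_j^p .
\end{equation}
\end{Def}

The same couplings enter every $h_j$, so $H$ commutes with $T$. It is the Hamiltonian $H_L^{(\ell)}$ of \cite{SHRE} with coupling variance $4^{-\ell}/\ell$, a choice which only fixes the unit of energy.

Throughout, we fix $\kappa,\varepsilon\in(0,1)$, assume $\kappa L\le\ell\le L$, and set
\[
K\coloneqq L/\ell,\qquad w\coloneqq\lfloor\ell/2\rfloor,\qquad n\coloneqq\lceil L/w\rceil,\qquad R\coloneqq2\sqrt{2nK}\ge4K .
\]
The positive constants $c,C$ depend only on $\kappa$ and $\varepsilon$, and $L$ is large in terms of these two parameters. In particular $K,n,R\le C$.

\begin{Def}[Microcanonical ensemble]
Let $P_{E,\Delta}$ be the spectral projection of $H$ onto $[E-\Delta,E+\Delta]$. If it is non-zero, we set $\langle A\rangle^{(\mathrm{mc})}_\Delta(E)\coloneqq\tr(P_{E,\Delta}A)/\tr P_{E,\Delta}$.
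\end{Def}

Next we describe the deterministic model with which $H$ will be compared. Consider a finite alphabet in which each letter $\lambda$ has a \emph{position} $j\in\T_L$ and the \emph{support} $I_\lambda\coloneqq I_j$. Unless stated otherwise, the letters are simply the elements of $\T_L$.

A \emph{heap} is a word modulo the exchange of adjacent letters with disjoint supports. The occurrences of letters in a heap are its \emph{pieces}. One piece lies \emph{below} another if it stands to its right in every representing word. Pieces with intersecting supports are comparable, and the factorisations $\omega=\gamma\beta$ of a heap correspond to its downward closed sets of pieces $\beta$.

\begin{Def}[Heap model]
Let $\F$ be the Hilbert space with the heaps as an orthonormal basis, $\Omega$ the empty heap, and $\F_d$ the span of the heaps with at most $d$ pieces. Define isometries $a_\lambda^*\omega\coloneqq\lambda\omega$ and $r_\lambda^*\omega\coloneqq\omega\lambda$, and put
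\[
s_\lambda\coloneqq a_\lambda+a_\lambda^*,\qquad \bH\coloneqq\frac1{\sqrt\ell}\sum_{j\in\T_L}s_j,\qquad\tau(X)\coloneqq\langle\Omega,X\Omega\rangle .
\]
For $S\subset\T_L$, let $Q_S$ project onto the heaps in which no piece meets $S$. The subscripts $x$ and $[\lambda]$ stand for $S=\{x\}$ and $S=I_\lambda$.
\end{Def}

Acting on basis vectors, one finds
\begin{gather}
a_\lambda a_\mu^*=\begin{cases}1&\text{if }\lambda=\mu,\\ a_\mu^*a_\lambda&\text{if }I_\lambda\cap I_\mu=\emptyset,\\0&\text{otherwise,}\end{cases}\label{eq:rel}\\
[r_\lambda,s_\mu]=\delta_{\lambda\mu}Q_{[\lambda]} .\label{eq:dual}
\end{gather}
For $\gamma=\lambda_1\cdots\lambda_k$ write $a^*(\gamma)\coloneqq a^*_{\lambda_1}\cdots a^*_{\lambda_k}$ and $a(\gamma)\coloneqq a_{\lambda_1}\cdots a_{\lambda_k}$. The \emph{Wick product} is the linear map given on heaps by
\[
W(\omega)\coloneqq\sum_{\omega=\gamma\beta}a^*(\gamma)a(\beta).
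\]
Finally, split the positions into $n$ \emph{classes} of at most $w$ consecutive elements. Two letters of the same class share at least $\ell/2$ sites. The \emph{profile} of a heap is the list of the numbers of its pieces in each class.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] We have $s_\lambda W(\omega)=W(s_\lambda\omega)$. Hence the Wick products are exactly the polynomials $X$ in the $s_\lambda$, and $X=W(X\Omega)$.
\item[(ii)] For $\xi\in\F_d$ we have $\|W(\xi)\|\le(d+1)^{2n}\|\xi\|$.
\item[(iii)] The state $\tau$ is a faithful trace on the von Neumann algebra $\M$ generated by the $s_\lambda$.
\item[(iv)] We have $K-2\le\|\bH\|\le2K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:rel}, $a_\lambda a^*(\gamma)$ equals $a^*(\gamma')$ if $\gamma=\lambda\gamma'$, equals $a^*(\gamma)a_\lambda$ if no piece of $\gamma$ meets $I_\lambda$, and vanishes otherwise. In $s_\lambda W(\omega)$, the first case produces $W(a_\lambda\omega)$. The second produces the factorisations of $\lambda\omega$ with the new piece in the lower factor. The term $a_\lambda^*W(\omega)$ produces those with the new piece in the upper factor.

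(ii) The pieces of one class are totally ordered, so a factorisation $\omega=\gamma\beta$ is determined by $\omega$ and the profile of $\gamma$. Thus the isometries $a^*(\gamma)$ with a given profile have orthogonal ranges. For fixed profiles of $\gamma$ and $\beta$, the norm of $\sum\xi(\gamma\beta)a^*(\gamma)a(\beta)$ is therefore at most the Hilbert--Schmidt norm of the matrix $\xi(\gamma\beta)$, which is at most $\|\xi\|$. There are at most $(d+1)^{2n}$ pairs of profiles.

(iii) By \eqref{eq:dual}, the operators $r_\lambda+r_\lambda^*$ commute with $\M$. They have $\Omega$ as a cyclic vector, and $(r_\lambda+r_\lambda^*)\Omega=s_\lambda\Omega$. These two facts give faithfulness and the trace property.

(iv) For each site $x$, the operator $\ell^{-1/2}\sum_{j\ni x}s_j$ is a standard semicircular variable and has norm $2$. The sum of these $L$ operators is $\ell\bH$, which gives the upper bound. We can select $\lfloor K/2\rfloor$ of them with disjoint supports. They are classically independent, so their sum has norm $2\lfloor K/2\rfloor$. Its matrix entries are non-negative and bounded by those of $\bH$.
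\end{proof}

\section{Main result beyond the mean-field case}\label{sec:main}

We call $[-E_*,E_*]$ the \emph{bulk}, where
\[
E_*\coloneqq\begin{cases}\|H\|&\text{if }\ell>L/2,\\[1mm] \max\big\{(2-\varepsilon)\sqrt K,\ K-10,\ \|H\|-9\big\}&\text{if }\ell\le L/2.\end{cases}
\]

\begin{theorem}[ETH for interaction range $\ell\ge\kappa L$]\label{thm:main}
For all $\kappa,\varepsilon\in(0,1)$ there exist $\theta,C,L_0>0$ with the following property. Let $L\ge L_0$ and $\kappa L\le\ell\le L$. Let $A$ be a Pauli string, or a deterministic $q$-local observable with $q\le L^{1/8}$ and $\|A\|\le1$. Then, with probability at least $1-2^{-L^2}$, we have $\|H\|\le2K+1$ and
\begin{equation}\label{eq:shell}
\big\|P_{E,\Delta}\,(A-\langle A\rangle)\,P_{E',\Delta}\big\|\le C\big(\Delta^{1/5}+L^{-\theta}\big)
\end{equation}
for all $E,E'$ in the bulk and all $\Delta\ge0$. On the same event, every orthonormal eigenbasis $H\psi_\alpha=E_\alpha\psi_\alpha$ satisfies
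\begin{equation}\label{eq:ETH}
\Big|\langle\psi_\alpha,A\psi_{\alpha'}\rangle-\delta_{\alpha\alpha'}\langle A\rangle^{(\mathrm{mc})}_\Delta(E_\alpha)\Big|\le CL^{-\theta}
\end{equation}
whenever $E_{\alpha'}$ and all eigenvalues in $[E_\alpha-\Delta,E_\alpha+\Delta]$ lie in the bulk.
\end{theorem}

In particular, \eqref{eq:ETH} applies to eigenvectors of definite momentum, whether their momenta are equal or different. The bound \eqref{eq:shell} says more: every superposition of eigenvectors from a narrow bulk shell is also thermal.

\begin{remark}[Uniformity in the observable]
The left-hand side of \eqref{eq:shell} is a seminorm in $A$, and the unit ball of $q$-local observables has a $\frac12$-net with at most $5^{4^q}$ elements. By a union bound, the theorem therefore holds simultaneously for all Pauli strings and all $q$-local observables with $4^q\le L$ and $\|A\|\le 1$, with probability at least $1-2^{-L^2/2}$.
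\end{remark}

\begin{remark}[Comparison with the mean-field theorem]
The gain over \cite[Theorem 3.1]{SHRE} is the range of $\ell$. At $\ell=L$ that theorem has an exponential rate and allows larger $q$, and we recover neither feature. For $\ell\le L/2$ we make no claim about eigenvalues outside the bulk. They lie in two intervals of length at most $9$, while the bulk has length at least $2K-20$.
\end{remark}

The theorem follows from two propositions. The first is a Wegner estimate for the heap model: a state with sharp energy has little weight on the heaps that leave a given site uncovered. Put $\mathbf{E}_*\coloneqq2K+1$ if $\ell>L/2$, and $\mathbf{E}_*\coloneqq\max\{(2-\varepsilon)\sqrt K,\|\bH\|-8\}$ otherwise.

\begin{prop}\label{prop:wegner}
If $|E|\le\mathbf{E}_*$ and $0<\eta\le\varepsilon/4$, then for every site $x$,
\[
\big\|\eta(\bH-E-\I\eta)^{-1}Q_x\big\|\le C\eta^{1/4}.
\]
\end{prop}

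The second proposition compares the pair $(H,AHA)$ with a heap model. Suppose that $A$ is as in the theorem and is moreover a \emph{traceless reflection}, that is, $A^2=1$ and $\langle A\rangle=0$. We choose a site $x$, a set $\mathcal{J}$ containing all $j\ni x$, and traceless reflections $A_j$ acting on $I_j$ for $j\in\mathcal{J}$, as follows.
\begin{itemize}
\item If $A$ is a Pauli string, $x$ is a site in its support, $\mathcal{J}$ consists of those $j$ for which $I_j$ meets the support, and $A_j$ is the restriction of $A$ to $I_j$.
\item Otherwise $x=1$ and $\mathcal{J}=\{j:j\ni1\}$. We take $A_j=A$ if $I_j\supset\{1,\dots,q\}$, and $A_j=\sigma_1^{(1)}$ for the remaining $j\in\mathcal{J}$.
\end{itemize}
For each $j\in\mathcal{J}$, add to the alphabet a second letter $j'$ with position $j$, and set $h_{j'}\coloneqq A_jh_jA_j$. Let $H'$ and $\bH'$ arise from $H$ and $\bH$ by replacing every $j\in\mathcal{J}$ with $j'$. Then $H'$ and $AHA$ differ in at most $2L^{1/8}$ of their $L$ terms.

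\begin{prop}\label{prop:comp}
There is $C_1=C_1(\kappa)\ge1$ such that the following holds. Let $d=2k\le L^{1/10}$, and let $u_1,\dots,u_k$ be real polynomials of degree at most two with $|u_i|\le1$ on $[-R,R]$. Let each pair $(H_i,\bH_i)$ be either $(H,\bH)$ or $(AHA,\bH')$. Then, with probability at least $1-2^{L-2L^2}$,
\[
\|u_1(H_1)\cdots u_k(H_k)\|\le d^{C_1}\Big(\|u_1(\bH_1)\cdots u_k(\bH_k)\|+L^{-1/4}\Big).
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The vertices of the polytope $\{y\in[-1,1]^{2^q}:\sum_i y_i=0\}$ have all coordinates equal to $\pm1$. Hence, for $q$-local $A$, the operator $(A-\langle A\rangle)/2$ is a convex combination of at most $2^q$ traceless $q$-local reflections. At the price of a factor $2^q$ in the exceptional probability, we may thus assume that $A$ is a traceless reflection.

For $|E|\le\mathbf{E}_*$ and $0<\Delta\le\varepsilon/4$, set
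\[
f_E(y)\coloneqq\Big(1-\frac{(y-E)^2}{4R^2}\Big)^{\lfloor\Delta^{-2}\rfloor}.
\]
On $[-R,R]$ we have $0\le f_E(y)\le\min\{1,C\Delta/|y-E-\I\Delta|\}$, and $f_E(y)\ge1/2$ for $|y-E|\le2\Delta$.

In the enlarged alphabet, let $\Pi$ project onto the heaps in which either $x$ is uncovered or the highest piece covering $x$ is primed. Factorise each heap as $\gamma\beta$, where $\beta$ consists of the primed pieces and everything below them. Then $\gamma$ is an arbitrary heap of unprimed letters, $\bH$ acts on $\gamma$ alone, and $\gamma$ does not cover $x$ if $\gamma\beta\in\Ran\Pi$. Proposition \ref{prop:wegner} therefore gives $\|f_E(\bH)\Pi\|\le C\Delta^{1/4}$. Exchanging $j$ and $j'$ for all $j\in\mathcal{J}$ gives $\|(1-\Pi)f_{E'}(\bH')\|\le C\Delta^{1/4}$ in the same way. Consequently
\begin{equation}\label{eq:ff}
\|f_E(\bH)f_{E'}(\bH')\|\le C\Delta^{1/4}\qquad\text{for }|E|,|E'|\le\mathbf{E}_* .
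\end{equation}

Let $t\coloneqq\lceil20C_1\rceil$, assume $\Delta\ge L^{-1/(2t)}$, and put $X\coloneqq f_E(H)f_{E'}(AHA)=f_E(H)Af_{E'}(H)A$. We apply Proposition \ref{prop:comp} to $(X^*X)^t$, for which $d\le8t\Delta^{-2}\le L^{1/10}$. With \eqref{eq:ff} this yields
\[
\|P_{E,2\Delta}AP_{E',2\Delta}\|\le4\|X\|\le C\Delta^{-C_1/t}\big(\Delta^{1/4}+L^{-1/(8t)}\big)\le C\Delta^{1/5}.
\]
We impose this bound for all dyadic $\Delta\in[L^{-1/(2t)},\varepsilon/4]$ and all $E,E'$ in an $L^{-1}$-net of $[-\mathbf{E}_*,\mathbf{E}_*]$. We also apply Proposition \ref{prop:comp} to $(H/R)^k$ with a large constant $k$, which gives $\|H\|\le\|\bH\|+1$. The total exceptional probability is less than $2^{-L^2}$.

By Lemma \ref{lem:basic}(iv) we then have $\|H\|\le2K+1$ and $E_*\le\mathbf{E}_*$. The left-hand side of \eqref{eq:shell} increases when the windows are enlarged and is at most $2$. So \eqref{eq:shell} holds for all $\Delta\ge0$, with $\theta=1/(10t)$. Taking $\Delta=0$ gives \eqref{eq:ETH} with $\langle A\rangle$ in place of the microcanonical average. Averaging the diagonal entries over the shell shows that these two quantities differ by at most $CL^{-\theta}$.
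\end{proof}

\section{The Wegner estimate: Proof of Proposition \ref{prop:wegner}}

In this section the alphabet is $\T_L$. For $S\subset\T_L$, let $\M_S$ be the von Neumann algebra generated by the $s_j$ with $I_j\cap S=\emptyset$. Let $\cE_S$ be the trace preserving conditional expectation onto it, and write $X_S\coloneqq\cE_S(X)$. By Lemma \ref{lem:basic}(i), $\M_S\Omega$ is dense in $\Ran Q_S$. Hence $\M_S$ acts faithfully on $\Ran Q_S$, and
\[
Q_SXQ_S=X_SQ_S,\qquad\cE_S\cE_{S'}=\cE_{S\cup S'},\qquad\cE_{\T_L}=\tau .
\]
We write $\|X\|_p\coloneqq\tau(|X|^p)^{1/p}$. For $z=E+\I\eta$ as in Proposition \ref{prop:wegner}, set
\[
G\coloneqq(\bH-z)^{-1},\qquad Y\coloneqq\im G=\eta G^*G,\qquad\rho\coloneqq\tau(Y),\qquad Z_x\coloneqq\frac1\ell\sum_{j\ni x}Y_{[j]} .
\]
The operators $Y_S$ are positive and invertible. By rotation symmetry, the distributions of $G_{[j]}$ and $Y_{[j]}$ do not depend on $j$.

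The proof has four steps.
\begin{enumerate}
\item A Dyson equation reduces the claim to a lower bound on $Y_{[j]}$ (Lemma \ref{lem:dyson}).
\item The trace of $Y_{[j]}$ is bounded below in the bulk (Lemma \ref{lem:dos}).
\item Hence $Y_{[j]}$ is bounded below outside a projection of small trace (Lemma \ref{lem:log}).
\item A unique continuation argument removes the exceptional projection (Lemma \ref{lem:uc}).
\end{enumerate}

\begin{lemma}[Step 1: Dyson equation]\label{lem:dyson}
For every site $x$,
\[
G_x^{-1}=\bH_x-z-\frac1\ell\sum_{j\ni x}G_{[j]},\qquad\text{and therefore}\qquad Y_x=G_x^*(\eta+Z_x)G_x .
\]
\end{lemma}

In the next three lemmas we assume $\ell\le L/2$.

\begin{lemma}[Step 2: Density of states]\label{lem:dos}
We have $\tau(Y_{[j]}^2)\le\rho\le1$, $\|G_{[j]}\|_2\le C$ and $\rho\ge c$.
\end{lemma}

\begin{lemma}[Step 3: Lower bound in distribution]\label{lem:log}
For $0<y<1$ we have $\tau\big(\mathbf{1}(Y_{[j]}\le y)\big)\le C/\log(1/y)$.
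\end{lemma}

\begin{lemma}[Step 4: Lower bound as an operator]\label{lem:uc}
We have $Y_{[j]}\ge c$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:wegner}]
Suppose that $Y_{[j]}\ge y_0>0$ for all $j$. By Lemma \ref{lem:dyson}, $-\im G_x^{-1}\ge y_0$. So $\|G_x\|\le1/y_0$, and
\[
\|\eta GQ_x\|^2=\eta\|Y_x\|\le\eta/y_0 .
\]
For $\ell\le L/2$ we conclude by Lemma \ref{lem:uc}.

For $\ell>L/2$ any two supports intersect. Then $\M_{[j]}=\mathbb{C}$, so $Y_{[j]}=\rho$, and $\bH$ is semicircular with variance $K$. Thus $\rho\ge c\sqrt\eta$ for $|E|\le2\sqrt K$, which proves the claim for these energies. For $|E|>2\sqrt K$, the operator $G^*G$ is bounded by its value at the nearest spectral edge.
\end{proof}

\subsection{Dyson equation: Proof of Lemma \ref{lem:dyson}}

Let $B_x$ be the set of heaps that have exactly one piece covering $x$, with all other pieces below it. Let $B_{x,j}\subset B_x$ be the subset in which that piece is $j$. A heap covering $x$ factorises uniquely as $\gamma\beta$ with $\beta\in B_x$: take for $\beta$ the lowest piece covering $x$ and everything below it. The heap $\gamma$ is arbitrary. Thus $U_x(\gamma\beta)\coloneqq\gamma\otimes\beta$ defines a unitary from $\Ran(1-Q_x)$ onto $\F\otimes l^2(B_x)$, which we extend by zero.

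From now on, operators on $\F$ act on the first factor of any tensor product. On $\Ran(1-Q_x)$ we have $U_xa_j^*=a_j^*U_x$, so $U_x$ turns the compression of $\bH$ to this subspace into $\bH$. It follows that
\begin{equation}\label{eq:block}
U_x\bH=\bH U_x+V_x,\qquad Q_x\bH=\bH_xQ_x+V_x^*U_x,
\end{equation}
where
\[
V_x\coloneqq U_x\bH Q_x=\frac1{\sqrt\ell}\sum_{j\ni x}V_{x,j},\qquad V_{x,j}\coloneqq U_xa_j^*Q_x .
\]
Explicitly, let $\omega$ be a heap not covering $x$. Write $\omega=\gamma\beta$, where $\beta$ consists of the pieces meeting $I_j$ and everything below them. Then
\begin{equation}\label{eq:V}
V_{x,j}\,\omega=\gamma\otimes j\beta\in\Ran Q_{[j]}\otimes l^2(B_{x,j}).
\end{equation}
The map $V_{x,j}$ is isometric on $\Ran Q_x$ and intertwines the action of $\M_{[j]}$. Hence $V_x^*GV_x=\ell^{-1}\sum_{j\ni x}G_{[j]}Q_x$.

For $\chi\in\Ran Q_x$, apply $U_x$ and $Q_x$ to $(\bH-z)G\chi=\chi$. By \eqref{eq:block},
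\begin{equation}\label{eq:schur}
U_xG\chi=-GV_xG\chi,\qquad\chi=(\bH_x-z)Q_xG\chi-V_x^*GV_xG\chi .
\end{equation}
The second identity is the stated formula for $G_x^{-1}$; note that $G_x$ is invertible because $Y_x$ is positive and invertible. The formula for $Y_x$ follows from $Y_x=-G_x^*(\im G_x^{-1})G_x$. \qed

\subsection{Density of states: Proof of Lemma \ref{lem:dos}}

\emph{Upper bounds.} Fix a site $x$, and set $r\coloneqq\ell^{-1/2}\sum_{j\ni x}r_j$ and $\overline Q\coloneqq\ell^{-1}\sum_{j\ni x}Q_{[j]}$. Then $\|r\|=1$, and $[r,\bH]=\overline Q$ by \eqref{eq:dual}. Integrating the derivative of $e^{\I t\bH}re^{-\I t\bH}$ gives
\[
\int_0^\infty\|\overline Q^{1/2}e^{-\I t\bH}\chi\|^2\,dt\le2\|\chi\|^2\qquad\text{for all }\chi\in\F .
\]
Since $G=\I\int_0^\infty e^{-\I t(\bH-z)}dt$, the Cauchy--Schwarz inequality yields $\|\overline Q^{1/2}G\|^2\le1/\eta$. Thus $\|\overline Q^{1/2}Y\chi\|^2\le\eta\|G^*\chi\|^2=\langle\chi,Y\chi\rangle$. Summing over $x$, we obtain
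\begin{equation}\label{eq:kato}
\frac1\ell\sum_j\|Q_{[j]}Y\chi\|^2\le K\langle\chi,Y\chi\rangle .
\end{equation}
For $\chi=\Omega$ this reads $\tau(Y_{[j]}^2)\le\rho$. As $\rho=\tau(Y_{[j]})$, it also gives $\rho\le1$.

Another consequence of \eqref{eq:dual} is
\begin{equation}\label{eq:rG}
r_jG\chi=-\ell^{-1/2}GQ_{[j]}G\chi\qquad\text{if }r_j\chi=0 .
\end{equation}
Using $s_j\Omega=r_j^*\Omega$, we get $1+z\tau(G)=\tau(\bH G)=-K\tau(G_{[j]}^2)$. Put $t\coloneqq\|G_{[j]}\|_2$. Then $|\tau(G)|\le t$ and $\re\tau(G_{[j]}^2)=t^2-2\tau(Y_{[j]}^2)$, so
\begin{equation}\label{eq:sumrule}
1+Kt^2\le|z|t+2K\rho .
\end{equation}
In particular $t\le C$.

\medskip
\emph{Lower bound for $|E|\le(2-\varepsilon)\sqrt K$.} Here $|z|\le(2-\varepsilon/2)\sqrt K$, and \eqref{eq:sumrule} gives $2K\rho\ge1-|z|^2/(4K)\ge\varepsilon/4$.

\medskip
\emph{Lower bound for $0<|E|\le\|\bH\|-8$.} In this case $K>4$. The parity of the number of pieces anticommutes with every $s_j$, so we may assume $E>0$. The idea is to repeat the preceding argument with a vector that stores the energy $E$ in one arc and leaves the complementary arc empty.

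Let $\bH^{(k)}\coloneqq\ell^{-1/2}\sum_{j=1}^ks_j$. Its norm vanishes for $k=0$ and changes by at most $2\ell^{-1/2}\le1/4$ in each step. For $k=L-4\ell$ the norm is at least $\|\bH\|-8$, because the omitted terms form four semicircular variables of norm $2$. So we can fix $0\le k\le L-4\ell$ such that $b\coloneqq\|\bH^{(k)}\|$ satisfies $|b-E|\le1/4$.

Let $e\coloneqq\mathbf{1}(\bH^{(k)}\ge b-1/2)$. We claim that $\tau(e)\ge c$. The distribution of $\bH^{(k)}$ is symmetric, which settles the case $b\le1/2$. Otherwise, Lemma \ref{lem:basic}(ii) applied to $(\bH^{(k)})^d$ gives
\[
b^{2d}\le(d+1)^{4n}\big(2\tau(e)b^{2d}+(b-1/2)^{2d}\big).
\]
As $b\le2K$, the claim follows by choosing a large constant $d$.

The unit vector $\chi\coloneqq e\Omega/\|e\Omega\|$ therefore satisfies
\[
\|(\bH^{(k)}-\bar z)\chi\|\le1,\qquad\langle\chi,Y\chi\rangle\le\rho/\tau(e)\le C\rho .
\]
It lies in $\Ran Q_S$, where $S\coloneqq\T_L\setminus\{2,\dots,k+\ell\}$ has more than $3\ell$ sites. Apart from $1,\dots,k$, there are at least $2\ell$ \emph{interior} letters, with $I_j\subset S$, and $2\ell-2$ \emph{boundary} letters. We have
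\[
(\bH-\bar z)\chi=\zeta+\frac1{\sqrt\ell}\sum_{j\text{ interior}}r_j^*\chi,\qquad\zeta\coloneqq(\bH^{(k)}-\bar z)\chi+\frac1{\sqrt\ell}\sum_{j\text{ boundary}}a_j^*\chi .
\]
The summands of $\zeta$ are mutually orthogonal, so $\|\zeta\|^2\le3$. A boundary letter meets fewer than $\ell$ interior letters. Hence the diagonal operator $\mathcal{N}\coloneqq\ell^{-1}\sum_{j\text{ interior}}Q_{[j]}$ is at least $1$ on every heap occurring in $\zeta$.

By \eqref{eq:rG},
\[
1=\langle(\bH-\bar z)\chi,G\chi\rangle=\langle\zeta,G\chi\rangle-\langle G^*\chi,\mathcal{N}G\chi\rangle .
\]
Insert $G^*=G-2\I Y$ and put $u\coloneqq\|\mathcal{N}^{1/2}G\chi\|$. With \eqref{eq:kato} we arrive at
\[
1+u^2\le\big(\sqrt3+2\|\mathcal{N}^{1/2}Y\chi\|\big)u\le\big(\sqrt3+C\sqrt\rho\big)u .
\]
This forces $C\sqrt\rho\ge2-\sqrt3$. \qed

\subsection{Lower bound in distribution: Proof of Lemma \ref{lem:log}}

We use three standard facts about a von Neumann algebra with a faithful normal tracial state. The logarithm is operator monotone and operator concave. A trace preserving conditional expectation does not decrease $\tau(\log X)$ for positive invertible $X$. Finally, $\tau(\log|XX'|)=\tau(\log|X|)+\tau(\log|X'|)$ for invertible $X,X'$; this is the multiplicativity of the Fuglede--Kadison determinant \cite{FK}.

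By Lemmas \ref{lem:dyson} and \ref{lem:dos}, $\tau(\log|G_x^{-1}|)\le\log\|G_x^{-1}\|_2\le C$. For $j\ni x$ we have $Y_{[j]}=\cE_{[j]}(Y_x)$, and so
\[
\tau(\log Y_{[j]})\ge\tau(\log Y_x)=\tau\big(\log(\eta+Z_x)\big)-2\tau(\log|G_x^{-1}|)\ge\tau(\log Z_x)-C .
\]
Both $\log Y_{[j]}$ and $\log Z_x$ are bounded above by $\log(Y_{[j]}+Z_x)$. Therefore
\[
\|\log Y_{[j]}-\log Z_x\|_1\le2\tau\big(\log(Y_{[j]}+Z_x)\big)-\tau(\log Y_{[j]})-\tau(\log Z_x).
\]
By concavity, the average over $j\ni x$ of the first term on the right is at most $2\tau(\log(2Z_x))$. We conclude that
\begin{equation}\label{eq:harnack}
\frac1\ell\sum_{j\ni x}\|\log Y_{[j]}-\log Z_x\|_1\le C .
\end{equation}

The arcs $S_i\coloneqq\{(i-1)w,\dots,iw\}$, $1\le i\le n$, cover the ring, and each is contained in at least $\ell/2$ of the supports. Apply \eqref{eq:harnack} at both endpoints of $S_i$. We find $j_i$ with $I_{j_i}\supset S_i$ such that $X^{(i)}\coloneqq\log Y_{[j_i]}$ is within distance $C$ of both $\log Z_{(i-1)w}$ and $\log Z_{iw}$ in the norm $\|\cdot\|_1$.

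With $X\coloneqq X^{(1)}$, the triangle inequality gives $\|X-X^{(i)}\|_1\le C$. Since $X^{(i)}\in\M_{S_i}$, also $\|X-\cE_{S_i}X\|_1\le C$. The maps $\cE_{S_i}$ are contractions for $\|\cdot\|_1$ and their product is $\tau$. Hence
\begin{equation}\label{eq:logconc}
\|X-\tau(X)\|_1\le C .
\end{equation}
By Lemma \ref{lem:dos} and the Paley--Zygmund inequality, the projection $\mathbf{1}(Y_{[j]}\ge\rho/2)$ has trace at least $\rho/4\ge c$. Together with \eqref{eq:logconc}, this shows $\tau(X)\ge-C$. So the negative part of $X$ has trace at most $C$, and Markov's inequality completes the proof. \qed

\subsection{Lower bound as an operator: Proof of Lemma \ref{lem:uc}}

Let $y_0>0$ be the minimum of the spectrum of $Y_{[j]}$. Lemma \ref{lem:log} says nothing directly about vectors supported on very large heaps. We shall transport an almost minimising vector once around the ring, and thereby produce another vector, with comparable expectation of $Y$, that has substantial weight on heaps of bounded size.

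An \emph{$x$-source} is a vector $\chi=\bigoplus_{j\ni x}\chi_j$ with $\chi_j\in\Ran Q_{[j]}\otimes\mathcal{K}_j$, where the $\mathcal{K}_j$ are arbitrary Hilbert spaces. It satisfies $Q_x\chi=\chi$ and
\begin{equation}\label{eq:source}
\eta\|G\chi\|^2=\sum_{j\ni x}\langle\chi_j,Y_{[j]}\chi_j\rangle\ge y_0\|\chi\|^2 .
\end{equation}
Let $D_{S,d}$ project onto the heaps with at most $d$ pieces meeting $S$. We claim that for every $x$-source $\chi$ there is an $(x+w)$-source $\chi'$ such that, for all $S$ and $d$,
\begin{equation}\label{eq:step}
\|G\chi'\|^2\le2\|G\chi\|^2,\qquad\|D_{S\cup\{x,\dots,x+w\},\,d+1}\,\chi'\|\ge c\,\|D_{S,d}\,\chi\| .
\end{equation}

To prove this, put $\widetilde\chi\coloneqq\chi\oplus V_xG\chi$. The first identity in \eqref{eq:schur} gives $\|GV_xG\chi\|\le\|G\chi\|$, so $\|G\widetilde\chi\|^2\le2\|G\chi\|^2$. The operator $\bH_x$ changes the number of pieces meeting $S$ by at most one. By \eqref{eq:V}, $V_x=Q_xV_x$ only removes pieces from the first tensor factor, so $D_{S,d}V_x^*=D_{S,d}V_x^*D_{S,d}Q_x$. The second identity in \eqref{eq:schur} thus implies
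\begin{equation}\label{eq:uc}
\|D_{S,d}\,\chi\|\le C\|D_{S,d+1}Q_xG\widetilde\chi\| .
\end{equation}
Now define
\[
\chi'\coloneqq\frac1{\sqrt\ell}\bigoplus_{j:\ I_j\supset\{x,\dots,x+w\}}V_{x,j}G\widetilde\chi .
\]
This is an $(x+w)$-source. It is a direct summand of $V_xG\widetilde\chi$, so $\|G\chi'\|\le\|G\widetilde\chi\|$, again by \eqref{eq:schur}. Each $V_{x,j}$ maps the heaps not covering $x$ injectively to basis vectors, and it removes all pieces meeting $I_j$. There are at least $\ell/2$ summands, and hence
\[
\|D_{S\cup\{x,\dots,x+w\},\,d+1}\,\chi'\|^2\ge\tfrac12\|D_{S,d+1}Q_xG\widetilde\chi\|^2 .
\]
With \eqref{eq:uc}, this proves \eqref{eq:step}.

Start from a unit vector in $\Ran Q_{[j]}$, for some $j\ni0$, in which $Y_{[j]}$ has expectation at most $2y_0$. Apply \eqref{eq:step} $n$ times, beginning with $S=\emptyset$ and $d=0$. We obtain a source $\chi$ with
\[
\eta\|G\chi\|^2\le Cy_0,\qquad\|D\chi\|\ge c,
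\]
where $D\coloneqq D_{\T_L,n}$ is the projection onto $\F_n$. By \eqref{eq:source}, also $\|\chi\|\le C$.

Let $e_j\coloneqq\mathbf{1}(Y_{[j]}\le y)$. For $\xi\in\F_n$, Lemma \ref{lem:basic} gives
\[
\|e_j\xi\|=\|e_jW(\xi)\|_2\le\|e_j\|_2\|W(\xi)\|\le C\tau(e_j)^{1/2}\|\xi\| .
\]
So $\|De_j\|\le C\tau(e_j)^{1/2}$. Moreover $\sum_j\|(1-e_j)\chi_j\|^2\le Cy_0/y$ by \eqref{eq:source}. Splitting $\chi_j=e_j\chi_j+(1-e_j)\chi_j$ and using Lemma \ref{lem:log}, we find
\[
c\le\|D\chi\|\le\frac{C}{\sqrt{\log(1/y)}}+C\sqrt{\frac{y_0}y} .
\]
Choosing a sufficiently small constant $y$ shows that $y_0$ is bounded below by a constant. \qed

\section{Comparison with the heap model: Proof of Proposition \ref{prop:comp}}

We now use the enlarged alphabet of Section \ref{sec:main}. Two features of \eqref{eq:H} need attention: all $h_j$ contain the same random variables, and some supports share only a few sites.

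Regard random matrices as multiplication operators on $\mathcal{H}\otimes L^2(\mathbb{P})$. Write $g_p=b_p+b_p^*$ with $b_p=\partial/\partial g_p$, so that $[b_p,b_{p'}^*]=\delta_{pp'}$. Then $h_\lambda=\fa_\lambda+\fa_\lambda^*$, where
\[
\fa_j\coloneqq2^{-\ell}\sum_p\sigma_j^p\otimes b_p,\qquad\fa_{j'}\coloneqq A_j\fa_jA_j .
\]
These operators are unbounded. We write $\tn{X}$ for the norm of the restriction of $X$ to $\mathcal{H}$-valued polynomials in the $g_p$ of degree at most $\nu$. All bounds below are uniform in $\nu=O(L^3)$. This leaves room for the changes of degree caused by products and adjoints, so we do not display $\nu$.

Put $m\coloneqq L^{1/4}$. Two letters \emph{graze} if their supports share at least one but fewer than $m$ sites. A letter grazes at most $2m$ positions. A heap is \emph{generic} if no two of its pieces graze. The $\fa_\lambda$ with disjoint supports commute, so we may define a linear map by
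\[
\Phi(\omega)\coloneqq\sum_{\omega=\gamma\beta}\fa^*(\gamma)\fa(\beta)\quad\text{for generic }\omega,\qquad\Phi(\omega)\coloneqq0\quad\text{otherwise}.
\]

We call $X$ \emph{negligible} if $\tn{X}\le2^{-m+o(m)}$. Since $d\le L^{1/10}$, this property is unaffected by factors $L^{O(d)}2^{O(dL^{1/8})}$. In particular it survives summation over all words of length $O(d)$, and multiplication by $O(d)$ operators $\fa_\lambda,\fa_\lambda^*$.

\begin{lemma}[Approximate relations]\label{lem:rel}
\begin{enumerate}
\item[(i)] If $\lambda$ and $\mu$ do not graze, then \eqref{eq:rel} holds for $\fa_\lambda\fa_\mu^*$ up to a negligible error.
\item[(ii)] Let $\gamma,\widetilde\gamma$ have at most $d$ pieces and the same profile, but different multisets of positions. Then $\fa^*(\gamma)^*\fa^*(\widetilde\gamma)$ is negligible. So is $(\fa_\lambda\fa^*(\gamma))^*\fa_\mu\fa^*(\widetilde\gamma)$, provided that the position of $\lambda$ does not occur in $\gamma$ and that of $\mu$ does not occur in $\widetilde\gamma$.
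\end{enumerate}
\end{lemma}

\begin{lemma}[Approximate intertwining]\label{lem:int}
We have $\tn{H},\tn{AHA}\le R$, and $\tn{\Phi(\xi)}\le d^C\|\xi\|$ for $\xi\in\F_d$. For $\xi\in\F_{d-1}$,
\begin{equation}\label{eq:int}
\tn{H\Phi(\xi)-\Phi(\bH\xi)}+\tn{AHA\,\Phi(\xi)-\Phi(\bH'\xi)}\le d^CL^{-1/4}\|\xi\| .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
Let $F\coloneqq u_1(H_1)\cdots u_k(H_k)$, and let $\mathbf{F}$ be its counterpart in the heap model. The compression of $H_i$ to degree at most $\nu+2$ is self-adjoint with norm at most $R$, so $\tn{u_i(H_i)}\le1$. Also $\|u_i(\bH_i)\|\le1$. For $\xi\in\F_{d-2}$, two applications of \eqref{eq:int} give
\[
\tn{u_i(H_i)\Phi(\xi)-\Phi(u_i(\bH_i)\xi)}\le d^CL^{-1/4}\|\xi\| .
\]
Starting from $\Phi(\Omega)=1$ and telescoping, we obtain $\tn{F-\Phi(\mathbf{F}\Omega)}\le d^CL^{-1/4}$. Hence $\tn{F}\le\Lambda\coloneqq d^C(\|\mathbf{F}\|+L^{-1/4})$, and the same holds for $F^*$.

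The entries of $(F^*F)^{L^2}$ have degree at most $L^3$. Applying this operator to constant vectors, we find
\[
\mathbb{E}\|F\|^{2L^2}\le\mathbb{E}\tr(F^*F)^{L^2}\le2^L\Lambda^{2L^2}.
\]
By Markov's inequality, $\mathbb{P}(\|F\|>2\Lambda)\le2^{L-2L^2}$.
\end{proof}

\subsection{Approximate relations: Proof of Lemma \ref{lem:rel}}

Take a product of $O(d)$ operators $\fa_\lambda,\fa_\lambda^*$ and bring the $b_p,b_p^*$ into normal order. The result is a sum over partial matchings, in which an annihilator may be matched with a creator to its right; the two then carry the same label $p$. We claim that a term is negligible in each of the following cases:
\begin{enumerate}
\item[(a)] two matched letters have different positions;
\item[(b)] an unmatched annihilator stands to the left of an unmatched creator, and their supports share at least $m$ sites.
\end{enumerate}

A term has the form $\sum M(\mathbf{p}',\mathbf{p})\otimes b_{\mathbf{p}'}^*b_{\mathbf{p}}$. Here $\mathbf{p}$ and $\mathbf{p}'$ list the labels of the unmatched annihilators and creators, and $b_{\mathbf{p}}$ is the corresponding product. The number operator is $O(L^3)$ on the space considered, so the term is bounded by $L^{O(d)}\|M\|$, with $M$ viewed as a block matrix.

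Expand every $A_j$ in Pauli strings, at a total cost $2^{O(dL^{1/8})}$. We may then fix all labels other than those of the two letters in (a) or (b), at no further cost. Indeed, a matched label is averaged. Fixing an unmatched row or column label costs a factor $\sqrt{4^\ell}$, which is cancelled by the normalisation $2^{-\ell}$. Let $i,j$ be the positions of the two remaining letters.

In case (a) we are left with $4^{-\ell}\sum_p\sigma_i^pB\sigma_j^p$, where $B$ is a Pauli string up to a phase. We have $\sigma_j^p=T^v\sigma_i^pT^{-v}$ with $v\ne0$ modulo $L$, so the norm equals $2^{-\ell}\|\tr_{I_i}(BT^v)\|$. This partial trace is a unitary multiplied by one single-site trace, of modulus at most $2$, for each cycle of the shift by $v$ that is contained in $I_i$. There are at most $\ell/2$ such cycles. The norm is therefore at most $2^{-\ell/2}$.

In case (b), let the supports share $k\ge m$ sites, and define signs by $\sigma_i^p\sigma_j^{p'}=\mathsf{S}(p',p)\sigma_j^{p'}\sigma_i^p$. Move $\sigma_j^{p'}$ to the far left and $\sigma_i^p$ to the far right. Up to block diagonal unitaries, the remaining matrix is $4^{-\ell}\mathsf{S}$. After reordering rows and columns, $\mathsf{S}$ is a tensor product of $k$ Hadamard matrices of size $4$ and $\ell-k$ all-ones matrices of size $4$. Thus $4^{-\ell}\|\mathsf{S}\|=2^{-k}$, and the claim is proved.

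For (i), the unmatched term is $\fa_\mu^*\fa_\lambda$ if the supports are disjoint, and is negligible by (b) otherwise. The matched term is negligible by (a) unless the positions agree. It equals $1$ if $\lambda=\mu$. It vanishes if $\{\lambda,\mu\}=\{j,j'\}$, because $4^{-\ell}\sum_p\sigma_j^pA_j\sigma_j^p=\langle A_j\rangle=0$.

For (ii), by (a) we need only consider matchings that preserve positions. In the second product these leave $\fa_\lambda^*$ and $\fa_\mu$ unmatched. Since the multisets of positions differ, some piece of $\gamma$ is unmatched. Since the profiles agree, so is some piece of $\widetilde\gamma$ in the same class. Now (b) applies. \qed

\subsection{Approximate intertwining: Proof of Lemma \ref{lem:int}}

Let $\gamma,\widetilde\gamma$ be generic heaps with at most $d$ pieces and the same profile. Then $\fa^*(\gamma)^*\fa^*(\widetilde\gamma)-\delta_{\gamma\widetilde\gamma}$ is negligible. If the multisets of positions differ, this is Lemma \ref{lem:rel}(ii). If they agree, no two of the letters involved graze, and Lemma \ref{lem:rel}(i) reduces the claim to its exact version in the proof of Lemma \ref{lem:basic}(ii).

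The row of all $\fa^*(\gamma)$, with $\gamma$ generic of a given profile, thus has norm at most $\sqrt2$. So, for generic $\gamma,\beta$ of fixed profiles and any scalar coefficients,
\begin{equation}\label{eq:RD}
\tn{\textstyle\sum_{\gamma,\beta}c_{\gamma\beta}\,\fa^*(\gamma)\fa(\beta)}\le2\Big(\sum_{\gamma,\beta}|c_{\gamma\beta}|^2\Big)^{1/2}.
\end{equation}
Summing over the profiles gives the bound on $\Phi(\xi)$. Taking heaps with one piece shows that the row of all $\fa_\lambda^*$ has norm at most $\sqrt{2n}$. Hence $\tn{AHA}=\tn{H}\le R$ and $\tn{h_\lambda}\le C$. In particular $\tn{AHA-H'}\le CL^{1/8}\ell^{-1/2}\le L^{-1/4}$, so we may replace $AHA$ with $H'$ in \eqref{eq:int}. The arguments for $H$ and $H'$ are identical. We treat $H$, let $\lambda$ run over its $L$ letters, and assume $\|\xi\|=1$.

Suppose first that $\xi$ is supported on generic heaps. Let $\xi_\lambda$ be its restriction to the heaps containing a piece that grazes $\lambda$. Then
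\begin{equation}\label{eq:few}
\sum_\lambda\|\xi_\lambda\|^2\le2md .
\end{equation}
Let $\omega$ be generic. If $\lambda$ grazes no piece of $\omega$, then Lemma \ref{lem:rel}(i) and the proof of Lemma \ref{lem:basic}(i) show that $h_\lambda\Phi(\omega)-\Phi(s_\lambda\omega)$ is negligible. Otherwise the position of $\lambda$ does not occur in $\omega$, and $s_\lambda\omega=\lambda\omega$ is not generic. Up to a negligible error, therefore,
\begin{equation}\label{eq:error}
H\Phi(\xi)-\Phi(\bH\xi)=\frac1{\sqrt\ell}\sum_\lambda\fa_\lambda^*\Phi(\xi_\lambda)+\frac1{\sqrt\ell}\sum_\lambda\fa_\lambda\Phi(\xi_\lambda).
\end{equation}
By the row bound and \eqref{eq:few}, the first sum over $\lambda$ has norm at most $d^C\sqrt m$.

The second sum consists of the terms $\xi(\gamma\beta)\,\fa_\lambda\fa^*(\gamma)\fa(\beta)$ in which $\lambda$ grazes a piece of $\gamma\beta$. Fix the profiles of $\gamma$ and $\beta$, and recall that the position of $\lambda$ does not occur in $\gamma$. We split the terms into two groups.

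\emph{The letter $\lambda$ grazes no piece of $\gamma$.} By Lemma \ref{lem:rel}(i), the term is negligible if some piece of $\gamma$ meets $I_\lambda$. Otherwise it equals $\xi(\gamma\beta)\,\fa^*(\gamma)\fa_\lambda\fa(\beta)$ up to a negligible error. The column of all $\fa_\lambda\fa(\beta)$ has norm at most $2\sqrt n$. By \eqref{eq:few}, the coefficient matrix has Hilbert--Schmidt norm at most $\sqrt{2md}$. So this group contributes at most $C\sqrt{md}$.

\emph{The letter $\lambda$ grazes a piece of $\gamma$.} The set of such letters depends only on the multiset $\pi$ of positions of $\gamma$. Enumerate it as $\lambda_1(\pi),\lambda_2(\pi),\dots$, using at most $2md$ indices. For a fixed index $i$, the contribution is
\[
\sum_\pi\fa_{\lambda_i(\pi)}X_\pi,\qquad X_\pi\coloneqq\sum_{\gamma\text{ with positions }\pi}\ \sum_\beta\xi(\gamma\beta)\,\fa^*(\gamma)\fa(\beta),
\]
where $\pi$ runs over the multisets for which $\lambda_i(\pi)$ is defined. By Lemma \ref{lem:rel}(ii), the summands have orthogonal ranges up to negligible errors. By \eqref{eq:RD}, the squares of their norms add up to at most $C$. So this group contributes at most $Cmd$.

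After summing over the profiles, \eqref{eq:error} is bounded by $d^Cm\ell^{-1/2}\le d^CL^{-1/4}$.

It remains to treat $\xi$ supported on non-generic heaps. Then $\Phi(\xi)=0$, and we need to bound the generic part of $\bH\xi$, which lies in $\F_{d-1}$. Let $\zeta\in\F_{d-1}$ be a unit vector supported on generic heaps. The non-generic part of $\bH\zeta$ is $\ell^{-1/2}\sum_\lambda a_\lambda^*\zeta_\lambda$, and by \eqref{eq:few} its norm is at most $(2nmd/\ell)^{1/2}$. This bounds $|\langle\zeta,\bH\xi\rangle|$, and hence $\tn{\Phi(\bH\xi)}\le d^CL^{-1/4}$. \qed

\end{document}
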